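# StPINNs on long time intervals – the critical horizon for SDEs with periodic drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study near-global minimizers of the Brownian bridge loss of stochastic physics-informed neural networks (StPINNs) for SDEs with smooth nonconstant periodic drift and additive Wiener noise. The network has unrestricted size and reads all $n$ grid values of the noise on $[0,T]$, where $T\to\infty$ and $T/n\to0$. The known estimates give convergence for $T\le c\log n$. For scalar equations we prove convergence in probability for $T=o(n^{1/4})$. This range is exact if the drift satisfies an explicit inequality between two invariant averages. For such drifts and $T\gg n^{1/4}$, the minimizers approximate a solution of a terminal value problem and reproduce a wrong invariant measure. Causal networks and the Euler scheme do not have this defect. In dimension two we give an example in which the logarithmic range is already optimal up to a constant factor.

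**Contents.** 1. Introduction. 2. Preliminaries. 3. The potential hidden in the loss function. 4. Critical horizon for scalar SDEs. 5. Logarithmic horizon in dimension two. 6. Appendix. 7. Conclusion and future work.

## 1. Introduction

This paper deals with the equation
$$dX(t)=a(X(t))\,dt+\sigma\,dW(t),\quad t\in[0,T],\qquad X(0)=x_0,\tag{1}$$
with a smooth periodic drift $a$, a number $\sigma>0$ and a $d$-dimensional Wiener process $W$. Baranek and Przybyłowicz [1] approximate $Y=X-\sigma W$ by a network $y(t)=\mathcal N(\mathrm w,t,W(t_1),\dots,W(t_n))$, called a StPINN. If the noise between grid points is sampled from the Brownian bridge, then by [1, Fact 2] their loss equals
$$\mathcal L(y)=\mathbb E|y(0)-x_0|^2+\mathbb E\int_0^T|y'(t)-a(y(t)+\sigma W(t))|^2dt.\tag{2}$$

For fixed $T$ they bound the error by the loss and deduce a Céa-type estimate [1, Proposition 2, Theorem 1]. The constants grow exponentially in $T$ and the smallest loss is $O(T^2/n)$, so these results give convergence for $T\le c\log n$. They are stated for adapted $y$. However, their proofs do not use adaptedness, and the network implemented in [1] reads all $n$ values of the noise at every time. This leads to the following question.

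*On how long a time interval does minimizing the StPINN loss still recover the solution of (1)?*

Related effects are known for deterministic equations. Rohrhofer et al. [13] show numerically that unstable fixed points attract the training of PINNs and can give a smaller training loss than the desired solution. Wang et al. [14] address long-time training failures with causal weights. Chandramoorthy and Wang [6] prove that shadowing orbits of chaotic maps can have wrong statistics. For stochastic losses, Han and Lee [8] and Park and Tu [12] identify a variance term that biases neural PDE solvers. Stochastic flows on the circle are known to have a random attracting point and a random repelling point, see [2] and [7, Section 6]. We know of no earlier result that determines the horizon for (2).

Our answer involves the invariant measures $\mu_+$ and $\mu_-$ on the torus for the drifts $a$ and $-a$, and the numbers
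$$q_\pm=\int|\nabla a|^2\,d\mu_\pm .$$
For networks whose loss is optimal to leading order, with $T\to\infty$ and $T=o(n)$, we prove the following.

- If $d=1$ and $T=o(n^{1/4})$, they converge to $Y$ uniformly in probability (Theorem 1).
- If $d=1$ and $q_-<q_+$, convergence fails once $T\ge cn^{1/4}$, for any $c>0$. For $T\gg n^{1/4}$ they follow, in time average and modulo the period, a solution of the SDE run *backward* from time $T$. Their time averages are then given by $\mu_-$ instead of $\mu_+$ (Theorem 1).
- If $d=2$, there are trigonometric polynomial drifts for which the time averages are already wrong for $T\ge C\log n$ (Theorem 2).

Replacing $a$ by $-a$ exchanges $q_+$ and $q_-$. So, unless $q_+=q_-$, the scalar failure occurs for exactly one of these two drifts. It occurs although scalar equations are not chaotic, and although the Euler scheme, which uses the same data, converges uniformly in probability for $T=o(n^{1/2})$ (Proposition 4).

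Informally, the exponent $1/4$ arises as follows. The unobserved bridges add the term $\frac{\sigma^2T}{6n}\int_0^T|\nabla a|^2dt$ to the loss. Moving to the backward solution therefore saves an amount of order $T^2/n$. The forward and backward solutions come within distance about $1/T$ of each other at some time, so the move costs about $T^{-2}$. These amounts balance when $T^4$ is of order $n$.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\nabla a$ for the Jacobian, and $\rho$ for the distance on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. A *test function* is a smooth function on $\mathbb T^d$. The following assumptions are in force throughout.

- **(B1)** The drift $a\in C^\infty(\mathbb R^d;\mathbb R^d)$ is $2\pi$-periodic in each variable. If $d=1$, then $2\pi$ is its smallest positive period.
- **(B2)** $T=T_n\to\infty$, $h=T/n\to0$ and $t_j=jh$.

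Put $L_a=\sup|\nabla a|$. Positive constants $c,C$ may depend on $a$, $\sigma$ and the test function, but not on $n$ or $T$. We take $n$ so large that $h\le1\le T$.

Solving the random ODE $y'=a(y+\sigma W)$ defines the flow $\varphi_{s,t}$ of (1) pathwise, in both directions of time. We call a path $t\mapsto\varphi_{s,t}(x)$ a *trajectory*. The Gronwall lemma gives
$$e^{-L_a|t-s|}|x-x'|\le|\varphi_{s,t}(x)-\varphi_{s,t}(x')|\le e^{L_a|t-s|}|x-x'|.\tag{3}$$

The measures $\mu_\pm$ are unique and have smooth positive densities [5, Chapter 3]. Let $\xi\in[0,2\pi)^d$ have law $\mu_-$ and be independent of $W$. We work on the probability space generated by $(W,\xi)$, and $(\mathcal F_t)$ is the filtration of $W$. The *backward solution* is
$$R(t)=\varphi_{T,t}(\xi),\qquad t\in[0,T].$$
The process $R(T-s)$ solves the SDE with drift $-a$ driven by $W(T-s)-W(T)$. Hence
$$R(t)\bmod 2\pi\ \text{ has law }\mu_-\text{ and is independent of }\mathcal F_t.\tag{4}$$

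Let $\mathcal H=L^2(\Omega;H^1([0,T];\mathbb R^d))$. Let $\mathcal H_n$ consist of those $y\in\mathcal H$ that are functions of $W(t_1),\dots,W(t_n)$. For $y\in\mathcal H$, a test function $\phi$ and a process $Z$ put
$$X^y=y+\sigma W,\qquad r_y=y'-a(X^y),$$
$$A_\phi(y)=\frac1T\,\mathbb E\int_0^T\phi(X^y)\,dt,\qquad \operatorname{err}(y,Z)=\frac1T\,\mathbb E\int_0^T\rho(X^y,Z)\,dt .$$
A sequence $(y_n)$ *follows* $Z$ if $\operatorname{err}(y_n,Z)\to0$. Finally, let
$$\phi_0=|\nabla a|^2,\qquad \Lambda_n=\frac{\sigma^2hT}6=\frac{\sigma^2T^2}{6n},\qquad \mathcal L_n^*=\inf_{y\in\mathcal H_n}\mathcal L(y).$$
We call a sequence $y_n\in\mathcal H_n$ *well trained* if $\mathcal L(y_n)=\mathcal L_n^*+o(\Lambda_n)$.

The next two facts are proved in the Appendix.

**Fact 1.** *Let $\phi$ be a test function.*

*(i) For every interval $I\subset[0,T]$ of length $\ell\ge1$,*
$$\mathbb E\sup_{J\subset I}\Big|\int_J(\phi(X)-\mu_+(\phi))\,dt\Big|\le C\sqrt\ell,$$
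*where $J$ runs over subintervals. The same holds for $R$ and $\mu_-$.*

*(ii) If $y\in\mathcal H$ is adapted, then $|A_\phi(y)-\mu_+(\phi)|\le C\sqrt{(1+\mathcal L(y))/T}$.*

*(iii) Networks with one hidden $\tanh$ layer are dense in $\mathcal H_n$. In particular, $\mathcal L_n^*$ is the infimum of the loss over such networks, and well-trained sequences of networks exist.*

**Fact 2.** *Fix $d$ and $\sigma$.*

*(i) For large $K$, the drift $b(x)=-K(\sin x_1+\frac14\sin2x_1,0,\dots,0)$ has $q_-<q_+$.*

*(ii) For every $a$ and all small $\varepsilon>0$, the drift $(1-\varepsilon)a+\varepsilon b$ has $q_+\neq q_-$.*

*(iii) Let $a$ be a trigonometric polynomial with $a(\boldsymbol\pi-x)=a(x)$, where $\boldsymbol\pi=(\pi,\dots,\pi)$. Then $q_+=q_-$, and every $C^1$-neighbourhood of $a$ contains a trigonometric polynomial with $q_-<q_+$.*

## 3. The potential hidden in the loss function

### 3.1. Expansion of the loss

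Write $W=\bar W+B$, where $\bar W$ is the piecewise linear interpolation of $W$ on the grid. The bridges that make up $B$ are independent of each other and of $\bar W$. For $t\in[t_j,t_{j+1}]$ we have $B(t)\sim N(0,v(t)I_d)$, where $v(t)=(t-t_j)(t_{j+1}-t)/h$. The mean of $v$ over each cell is $h/6$.

Let $\mathcal K$ denote the functional (2) with $W$ replaced by $\bar W$.

**Lemma 1.** *If $y_n\in\mathcal H_n$ and at least one of $\mathcal L(y_n)$, $\mathcal K(y_n)$ is $O(\Lambda_n)$, then*
$$\mathcal L(y_n)=\mathcal K(y_n)+\Lambda_n\big(A_{\phi_0}(y_n)+o(1)\big).$$

*Proof.* Put $\bar X=y_n+\sigma\bar W$ and $\bar r=y_n'-a(\bar X)$. Let $\|\cdot\|$ be the norm of $L^2(\Omega\times[0,T])$. Since $B$ is centred and independent of $(\bar X,\bar r)$,
$$\|\bar r-\sigma\nabla a(\bar X)B\|^2=\|\bar r\|^2+\sigma^2\,\mathbb E\int_0^Tv\,\phi_0(\bar X)\,dt.\tag{5}$$
Either hypothesis gives $\|y_n'\|^2\le CT$, so $\mathbb E\int_0^T|\bar X'|\,dt\le CTh^{-1/2}$. The function $v-h/6$ is bounded by $h$ and has integral zero on each cell. Therefore
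$$\mathbb E\Big|\int_0^T(v-h/6)\,\phi_0(\bar X)\,dt\Big|\le Ch^2\,\mathbb E\int_0^T|\bar X'|\,dt\le Ch^{3/2}T.$$
As $\mathbb E|B(t)|\le C\sqrt h$, the last term of (5) equals $\Lambda_n(A_{\phi_0}(y_n)+O(\sqrt h))$.

By Taylor's formula, $r_{y_n}$ differs from $\bar r-\sigma\nabla a(\bar X)B$ by at most $C|B|^2$. This difference has norm $O(h\sqrt T)=o(\Lambda_n^{1/2})$. Under either hypothesis both processes have norm $O(\Lambda_n^{1/2})$, so their squared norms differ by $o(\Lambda_n)$. ∎

The next lemma lets us build competitors from the whole path of $W$ and from $\xi$.

**Lemma 2.** *Let $z\in\mathcal H$ satisfy $|z'|\le C_0$, let $\phi$ be a test function, and let $M\ge1$. There is $y\in\mathcal H_n$ such that*
$$A_\phi(y)+M\frac{\mathcal K(y)}{\Lambda_n}\le A_\phi(z)+2M\frac{\mathcal L(z)}{\Lambda_n}+CM\sqrt h,$$
*where $C$ may also depend on $C_0$.*

*Proof.* Put $\lambda=h^{-1/2}$ and $\beta(t)=\int_0^te^{-\lambda(t-s)}B(s)\,ds$. Contributions of different cells are orthogonal. The Cauchy–Schwarz inequality on each cell thus gives $\mathbb E|\beta(t)|^2\le Ch^2/\lambda=Ch^{5/2}$.

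Let $\bar Z=z+\sigma\bar W$, $u=\sigma\nabla a(\bar Z)\beta$ and $\tilde z=z-u$. Then $\tilde z(0)=z(0)$. Since $\beta'=B-\lambda\beta$,
$$\begin{aligned}\tilde z'-a(\tilde z+\sigma\bar W)-r_z={}&\big[a(\bar Z+\sigma B)-a(\bar Z)-\sigma\nabla a(\bar Z)B\big]\\&+\lambda u-\sigma(\nabla a(\bar Z))'\beta+\big[a(\bar Z)-a(\bar Z-u)\big].\end{aligned}$$
The right-hand side is bounded by $C|B|^2+C(\lambda+|\bar W'|)|\beta|$. By independence of $\beta$ and $\bar W$, this has second moment at most $Ch^{3/2}$. Hence $\mathcal K(\tilde z)\le2\mathcal L(z)+Ch^{3/2}T$. It follows that the functional
$$\mathcal G(y)=\frac1T\,\mathbb E\int_0^T\phi(y+\sigma\bar W)\,dt+M\frac{\mathcal K(y)}{\Lambda_n}$$
satisfies $\mathcal G(\tilde z)\le A_\phi(z)+2M\mathcal L(z)/\Lambda_n+CM\sqrt h$.

The process $\tilde z$ is a function of the independent variables $\bar W$ and $(B,\xi)$. By Fubini's theorem we can freeze $(B,\xi)$ at a value for which the resulting $y\in\mathcal H_n$ has $\mathcal G(y)\le\mathcal G(\tilde z)$. The first term of $\mathcal G(y)$ differs from $A_\phi(y)$ by at most $C\sqrt h$. ∎

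Apply Lemma 2 with $z=Y$, $\phi=\phi_0$ and $M=1$, and then use Lemma 1 and Fact 1(i). This gives
$$\mathcal L_n^*/\Lambda_n\le q_++o(1).\tag{6}$$
Lemma 1 therefore applies to every well-trained sequence, and it yields
$$A_{\phi_0}(y_n)\le\mathcal L_n^*/\Lambda_n+o(1).\tag{7}$$
Since $\phi_0$ is Lipschitz, Fact 1(i) also gives
$$|A_{\phi_0}(y_n)-q_+|\le C\operatorname{err}(y_n,X)+o(1).\tag{8}$$

### 3.2. Passing to the backward solution

Let $\delta\in(0,1]$ and let $S$ be an integer with $1\le S\le T-1$. A *link* is a pair $(x,k)$ such that
$$|x-x_0|<\delta,\qquad k\in\{1,\dots,S\},\qquad \rho(\varphi_{0,k}(x),R(k))<\delta.$$
Let $P=P_{\delta,S}$ be the probability that a link exists. Both $\delta$ and $S$ may depend on $n$.

**Proposition 1.** *There is $z\in\mathcal H$ with $|z'|\le C$ and $\mathcal L(z)\le C\delta^2P$ such that, for every test function $\phi$,*
$$|A_\phi(z)-(1-P)\mu_+(\phi)-P\mu_-(\phi)|\le C\big(PS/T+T^{-1/2}\big).$$
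*If $\delta^2=O(\Lambda_n)$, then*
$$\frac{\mathcal L_n^*}{\Lambda_n}\le q_+-P\Big(q_+-q_--C\frac ST-C\frac{\delta^2}{\Lambda_n}\Big)+o(1).\tag{9}$$

*Proof.* If there is no link, put $Z=X$. Otherwise choose a link measurably, for example the first one with rational $x$ in a fixed enumeration. Let $\gamma(t)=\varphi_{0,t}(x)$, and let $\tilde R$ be the $2\pi\mathbb Z^d$-translate of $R$ with $|\tilde R(k)-\gamma(k)|<\delta$. Define
$$Z(t)=\begin{cases}(1-t)X(t)+t\gamma(t),&0\le t\le1,\\ \gamma(t),&1\le t\le k,\\ (k+1-t)\gamma(t)+(t-k)\tilde R(t),&k\le t\le k+1,\\ \tilde R(t),&k+1\le t\le T.\end{cases}$$
Put $z=Z-\sigma W$. On each of the two transition intervals we interpolate between trajectories that are within $C\delta$ of each other, by (3). The weights sum to one, so $z$ is Lipschitz and $|r_z|\le C\delta$ there. Elsewhere $r_z=0$. This gives the bounds on $z'$ and $\mathcal L(z)$.

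When a link exists, the time averages of $\phi(Z)$ and $\phi(R)$ differ by at most $CS/T$. The bound on $A_\phi(z)$ now follows from Fact 1(i). For (9), apply Lemma 2 with $\phi=\phi_0$ and $M=1$, and then Lemma 1. ∎

## 4. Critical horizon for scalar SDEs

In this section $d=1$, so the maps $\varphi_{s,t}$ are increasing. Let $p$ be the density of $\mu_-$, extended periodically, and put $F(x)=\int_0^xp(u)\,du$. The function $F$ is bi-Lipschitz and $F(x+2\pi)=F(x)+1$. Integrating the stationary equation $\frac{\sigma^2}2p''+(ap)'=0$ gives, for some $c_0\in\mathbb R$,
$$\tfrac{\sigma^2}2F''+aF'\equiv c_0.\tag{10}$$

### 4.1. Synchronization and close encounters

Measuring arcs by the invariant measure of the inverse dynamics is a classical device for random circle maps, see for example [11]. We need it in a quantitative form.

**Lemma 3.** *Let $x<x'<x+2\pi$ and $D_t=F(\varphi_{0,t}(x'))-F(\varphi_{0,t}(x))$. Then $D$ is a martingale with values in $(0,1)$. Uniformly in $x$ and $x'$,*
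$$\mathbb E\log D_1\le\log D_0-c(1-D_0)^2,\qquad \mathbb E[D_t(1-D_t)]\le Ce^{-ct}.$$

*Proof.* By (10) and Itô's formula, $D$ is a bounded martingale with
$$d\langle D\rangle_t=\sigma^2\big(p(\varphi_{0,t}(x'))-p(\varphi_{0,t}(x))\big)^2dt.$$
The function $H(x,x')=\mathbb E\langle D\rangle_1/\rho(x,x')^2$ extends continuously to $\mathbb T^2$, with
$$H(x,x)=\sigma^2\,\mathbb E\int_0^1p'(\varphi_{0,t}(x))^2\,\varphi_{0,t}'(x)^2\,dt.$$

We claim that $H>0$. Suppose that $H(x,x')=0$ at a point off the diagonal. Then almost surely $p(\varphi_{0,t}(x))=p(\varphi_{0,t}(x'))$ for all $t\le1$. We have $|\varphi_{0,t}(x)-x-\sigma W(t)|\le Ct$, and $W(t)$ has full support. So $|p(x+w)-p(x'+w)|\le Ct$ for all $w\in\mathbb R$ and $t\in(0,1]$. Thus $x'-x$ is a period of $p$, and by (10) also of $a$. This contradicts (B1). On the diagonal the same argument gives $p'\equiv0$, so that $a$ is constant, which is also excluded.

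Since $\rho(x,x')$ is comparable to $D_0(1-D_0)$, compactness gives
$$\mathbb E\langle D\rangle_1\ge cD_0^2(1-D_0)^2.$$
By (3), for $t\le1$ the ratios $D_t/D_0$ and $(1-D_t)/(1-D_0)$ lie between two positive constants. Itô's formula for $\log D_t$ now gives the first inequality.

The function $\psi(u)=\sqrt{u(1-u)}$ satisfies $\psi''=-1/(4\psi^3)$, so in the same way $\mathbb E\psi(D_1)\le(1-c)\psi(D_0)$. Iterate this with the Markov property. As $\psi(D_t)$ is a supermartingale and $\psi^2\le\psi$, the second inequality follows. ∎

**Lemma 4.** *For $\delta\in(0,1]$ and integers $2\le S\le T-1$, we have $P_{\delta,S}\ge c\,\delta S\,(1-P_{\delta,S})^2$.*

*Proof.* Put $\eta=\frac12\delta\min p<1$. At each integer time $j\ge1$ define $U_j$ by $F(U_j)=F(X(j))+\eta$, so that $0<U_j-X(j)<\delta$. Let
$$V_k=\max_{1\le j\le k}\varphi_{j,k}(U_j),\qquad D_k=F(V_k)-F(X(k)),\qquad m_k=\mathbb ED_k.$$
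For $k\ge2$ let $D_k^-=F(\varphi_{k-1,k}(V_{k-1}))-F(X(k))$. Then $D_1=\eta$ and $D_k=\max\{D_k^-,\eta\}<1$. By (3), $D_k^-\ge c\eta$, and so
$$\log D_k-\log D_k^-\le C(D_k-D_k^-)/\eta.$$

Apply Lemma 3 conditionally on $\mathcal F_{k-1}$. It gives $\mathbb ED_k^-=m_{k-1}$, so $(m_k)$ is nondecreasing. With Jensen's inequality it also gives
$$\mathbb E\log D_k-\mathbb E\log D_{k-1}\le C(m_k-m_{k-1})/\eta-c(1-m_{k-1})^2.$$
Sum over $k=2,\dots,S$ and use $D_S\ge D_1$. We obtain $m_S\ge c\,\eta S(1-m_S)^2$.

By (4), $m_S$ is the probability that $R(S)\in[X(S),V_S]$ modulo $2\pi$. On this event $R(j)\in[X(j),U_j]$ modulo $2\pi$ for some $j\le S$, and then $(x_0,j)$ is a link. Hence $P_{\delta,S}\ge m_S$. Since $u/(1-u)^2$ is increasing on $[0,1)$, the lemma follows. ∎

### 4.2. Processes with small loss

The results of this subsection do not require $y$ to be adapted. We first enclose anticipating paths between two adapted ones.

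**Lemma 5.** *Let $\delta\ge0$, and let $g\ge0$ be a continuous adapted process with $\mathbb E\int_0^Tg\,dt<\infty$. Let*
$$dZ^\pm=(a(Z^\pm)\pm g)\,dt+\sigma\,dW,\qquad Z^\pm(0)=x_0\pm\delta.$$
*Every path $z\in H^1$ with $|z(0)-x_0|\le\delta$ and $|r_z|\le g$ satisfies $Z^-\le z+\sigma W\le Z^+$. Moreover, for $\eta>0$,*
$$\mathbb P\Big(\sup_{t\le T}(Z^+-Z^-)>\eta\Big)\le\frac C\eta\Big(\delta+\mathbb E\int_0^Tg\,dt\Big).$$

*Proof.* The first statement is the comparison theorem for scalar ODEs, applied pathwise. By (10), $F(Z^+)-F(Z^-)$ is a nonnegative submartingale with drift $g\,(p(Z^+)+p(Z^-))\le Cg$. Doob's maximal inequality gives the second statement. ∎

For convergence in probability, we can now replace the exponential consistency constant of [1] by one that is linear in $T$.

**Proposition 2.** *For all $y\in\mathcal H$ and $0<\delta\le\eta$,*
$$\mathbb P\Big(\sup_{t\le T}|y(t)-Y(t)|>2\eta\Big)\le\frac{\mathcal L(y)}{\delta^2}+\frac{C\delta T}\eta .$$

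*Proof.* Put $u(t)=\int_0^te^{-(t-s)}r_y(s)\,ds$ and $z=y-u$. Then $z(0)=y(0)$ and $r_z=u+a(X^y)-a(X^y-u)$. Hence
$$|r_z|\le(1+L_a)|u|,\qquad \sup_{t\le T}u(t)^2\le\int_0^Tr_y^2\,dt.\tag{11}$$
Outside an event of probability at most $\mathcal L(y)/\delta^2$, we have $|y(0)-x_0|\le\delta$ and $\sup|u|\le\delta$. Then both $z+\sigma W$ and $X$ lie between the processes $Z^\pm$ of Lemma 5 with $g\equiv(1+L_a)\delta$. So $|y-Y|\le\delta+Z^+-Z^-$, and Lemma 5 completes the proof. ∎

Under a much weaker bound on the loss, a process has only two options at most times: it is near $X$ or it is near $R$.

**Proposition 3.** *Let $y_n\in\mathcal H$ and $\mathcal L(y_n)=o(T)$. There are $\theta_n\in[0,1]$ such that*
$$\operatorname{err}(y_n,X)\le\pi\theta_n+o(1),\qquad\operatorname{err}(y_n,R)\le\pi(1-\theta_n)+o(1),$$
*and $A_\phi(y_n)=\theta_n\mu_-(\phi)+(1-\theta_n)\mu_+(\phi)+o(1)$ for every test function $\phi$.*

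*Proof.* **Step 1: points away from $R$ approach $X$.** For an integer $m\ge3$ and $0\le s\le t\le T$ put
$$g_{s,t}=\sup\{\rho(\varphi_{s,t}(x),X(t)):\rho(x,R(s))>2\pi/m\},\qquad G_s=\int_s^Tg_{s,t}\,dt.$$
Cut the circle into $m$ equal arcs $I_1,\dots,I_m$, with $X(s)$ as one of the cut points. Let $D^i_t=\mu_-(\varphi_{s,t}(I_i))$. By (4), $\mathbb P(R(s)\in I_i\mid\mathcal F_t)=D_t^i$.

If $R(s)\in I_i$, then $X(s)$ and all points $x$ in the supremum lie in the closure of the complementary arc. In that case $g_{s,t}\le C(1-D_t^i)$. Lemma 3, applied conditionally on $\mathcal F_s$, gives
$$\mathbb Eg_{s,t}\le C\sum_{i=1}^m\mathbb E[D_t^i(1-D_t^i)]\le Cme^{-c(t-s)},\qquad\text{so}\qquad\mathbb EG_s\le Cm.$$

**Step 2: trajectories on one block.** Let $I=[b,b+\ell]\subset[0,T]$ with $\ell\ge1$, and let $\gamma$ be any trajectory. Let $\tau$ be the infimum of those $s\in I$ for which $\rho(\gamma(s),R(s))>2\pi/m$ and $G_s\le\ell/m$. Put $\tau=b+\ell$ if there is no such $s$.

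By the definition of $G_s$ we have $\int_\tau^{b+\ell}\rho(\gamma,X)\,dt\le\ell/m$. For $b\le s<\tau$ we have $\rho(\gamma(s),R(s))\le2\pi/m+\pi mG_s/\ell$. Therefore
$$\int_b^\tau\rho(\gamma,R)\,dt+\int_\tau^{b+\ell}\rho(\gamma,X)\,dt\le\Xi_I:=\frac{(2\pi+1)\ell}m+\frac{\pi m}\ell\int_IG_s\,ds.$$
The variable $\Xi_I$ does not depend on $\gamma$. With $m=\lceil3\ell^{1/3}\rceil$, Step 1 gives $\mathbb E\Xi_I\le C\ell^{2/3}$.

**Step 3: summation over blocks.** Split $[0,T]$ into blocks of equal length $\ell=\ell_n$. Let $\ell\to\infty$ so slowly that $\ell e^{L_a\ell}\sqrt{\mathcal L(y_n)/T}\to0$. On each block $I=[b,b+\ell]$, let $\tau_I$ be the smallest minimizer of
$$\tau\mapsto\int_b^\tau\rho(X^{y_n},R)\,dt+\int_\tau^{b+\ell}\rho(X^{y_n},X)\,dt.$$
Let $U$ be the union of the intervals $[b,\tau_I]$. On $I$, the path $X^{y_n}$ stays within $e^{L_a\ell}\int_I|r_{y_n}|\,dt$ of the trajectory through $X^{y_n}(b)$. By Step 2 and the Cauchy–Schwarz inequality,
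$$\frac1T\,\mathbb E\Big[\int_U\rho(X^{y_n},R)\,dt+\int_{[0,T]\setminus U}\rho(X^{y_n},X)\,dt\Big]\le C\ell^{-1/3}+\ell e^{L_a\ell}\sqrt{\frac{\mathcal L(y_n)}T}\to0.$$
This gives both error bounds with $\theta_n=\mathbb E|U|/T$, where $|U|$ is the Lebesgue measure of $U$.

It also lets us replace $\phi(X^{y_n})$ in $A_\phi(y_n)$ by $\phi(R)$ on $U$ and by $\phi(X)$ off $U$. By Fact 1(i), applied on each block, these can in turn be replaced by $\mu_-(\phi)$ and $\mu_+(\phi)$, with total error $O(\ell^{-1/2})$. ∎

### 4.3. The transition at $T=n^{1/4}$

**Theorem 1.** *Let $d=1$, let (B1) and (B2) hold, and let $(y_n)$ be any well-trained sequence.*

*(i) If $T^4/n\to0$, then $\mathcal L_n^*/\Lambda_n\to q_+$ and $\sup_{t\le T}|y_n(t)-Y(t)|\to0$ in probability.*

*(ii) If $T^4/n\to\infty$, then $\mathcal L_n^*/\Lambda_n\to\min\{q_+,q_-\}$, and the following hold.*

- *If $q_+<q_-$, then $(y_n)$ follows $X$.*
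- *If $q_-<q_+$, then $(y_n)$ follows $R$. Moreover, $A_\phi(y_n)\to\mu_-(\phi)$ for all test functions, and*
$$\operatorname{err}(y_n,X)\to\iint\rho(x,x')\,\mu_+(dx)\,\mu_-(dx')>0.$$
- *If $q_+=q_-$, then $\mu_+\ne\mu_-$ still holds, and some well-trained sequence of networks follows $R$.*

*(iii) If $q_-<q_+$ and $\liminf T^4/n>0$, then $\liminf\operatorname{err}(y_n,X)>0$.*

*Proof.* Put $\kappa=\Lambda_nT^2=\sigma^2T^4/(6n)$. By (6), $\mathcal L(y_n)=O(\Lambda_n)=o(T)$.

(i) Apply Proposition 2 with $\delta=\kappa^{1/4}/T$ and fixed $\eta$. The resulting bound is $O(\kappa^{1/2}+\kappa^{1/4}/\eta)$, which tends to zero. In particular $(y_n)$ follows $X$, and (6)–(8) give the limit of the loss.

(ii) Take $\delta=\kappa^{1/4}/T$ and $S=\lceil T\kappa^{-1/8}\rceil$. Since $\kappa\to\infty$ and $\kappa\le CT^3$, we have $\delta\le1$ and $2\le S\le T-1$ for large $n$. Also
$$\delta S\to\infty,\qquad S/T\to0,\qquad\delta^2/\Lambda_n=\kappa^{-1/2}\to0.$$
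Lemma 4 gives $P_{\delta,S}\to1$. By Proposition 3, (7), (6) and (9),
$$\theta_nq_-+(1-\theta_n)q_+\le\mathcal L_n^*/\Lambda_n+o(1)\le\min\{q_+,q_-\}+o(1).$$
This proves the limit of the loss. It also forces $\theta_n\to0$ if $q_+<q_-$, and $\theta_n\to1$ if $q_-<q_+$. Proposition 3 then shows that $(y_n)$ follows $X$ or $R$, respectively, and gives the limit of $A_\phi(y_n)$.

By (4), $\mathbb E\rho(X(t),R(t))=\mathbb E\phi(X(t))$ for the test function $\phi(x)=\int\rho(x,x')\,\mu_-(dx')$. So Fact 1(i) gives the limit of $\operatorname{err}(y_n,X)$ in the case $q_-<q_+$.

Now let $q_+=q_-$. If $\mu_+=\mu_-$, then adding the two stationary equations gives $p''=0$. Then $p$ and $a$ are constant, contrary to (B1). We may therefore choose $\phi$ with $\mu_-(\phi)<\mu_+(\phi)$. Apply Lemma 2 to the process $z$ of Proposition 1, with $M\to\infty$ so slowly that $M(\kappa^{-1/2}+\sqrt h)\to0$. We obtain $\tilde y_n\in\mathcal H_n$ with
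$$A_\phi(\tilde y_n)+M\mathcal K(\tilde y_n)/\Lambda_n\le\mu_-(\phi)+o(1).$$
Hence $\mathcal K(\tilde y_n)=o(\Lambda_n)$, and Lemma 1 gives $\mathcal L(\tilde y_n)=\Lambda_n(A_{\phi_0}(\tilde y_n)+o(1))$. In Proposition 3 for $(\tilde y_n)$, the bound on $A_\phi(\tilde y_n)$ forces $\theta_n\to1$. So $(\tilde y_n)$ follows $R$ and $\mathcal L(\tilde y_n)/\Lambda_n\to q_-$, which means that it is well trained. By Fact 1(iii) it can be replaced by a sequence of networks.

(iii) Take $\delta=\varepsilon/T$ and $S=\lceil\varepsilon T\rceil$, so that $\delta^2/\Lambda_n=\varepsilon^2/\kappa$. Fix $\varepsilon>0$ so small that the bracket in (9) is at least $(q_+-q_-)/2$ for large $n$. Lemma 4 gives $\liminf P_{\delta,S}>0$. Thus $\limsup\mathcal L_n^*/\Lambda_n<q_+$, and the claim follows from (7) and (8). ∎

**Remark 1.** Let $q_-<q_+$ and $T^4/n\to\infty$. By Lemma 1 and (8), every sequence $y_n\in\mathcal H_n$ that follows $X$ satisfies $\liminf\mathcal L(y_n)/\mathcal L_n^*\ge q_+/q_->1$. So an accurate network must have a loss that exceeds the optimum by a fixed factor.

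**Remark 2.** The drift $5(0.4-\sin x)$ of [1, Example 2] is covered by Fact 2(iii). For $n^{1/4}\ll T\ll n$, some well-trained sequence of networks for this example follows the backward solution. After a suitable, arbitrarily small, perturbation of the drift, all of them do.

### 4.4. Causal networks and the Euler scheme

Define the Euler process $y_n^E$ by $y_n^E(0)=x_0$ and $(y_n^E)'=a(y_n^E(t_j)+\sigma W(t_j))$ on $[t_j,t_{j+1})$. It is an adapted element of $\mathcal H_n$.

**Proposition 4.** *(i) Every adapted sequence $y_n\in\mathcal H$ with $\mathcal L(y_n)=o(T)$ follows $X$.*

*(ii) We have $\mathcal L(y_n^E)=O(\Lambda_n)$. If $T^2/n\to0$, then $\sup_{t\le T}|y_n^E(t)-Y(t)|\to0$ in probability.*

*Proof.* (i) Fix $\ell$. For $t\ge\ell$, compare $X^{y_n}(t)$ with $\varphi_{t-\ell,t}(X^{y_n}(t-\ell))$. By adaptedness, Lemma 3 applies conditionally on $\mathcal F_{t-\ell}$. It gives
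$$\mathbb E\rho(X^{y_n}(t),X(t))\le e^{L_a\ell}\,\mathbb E\int_{t-\ell}^t|r_{y_n}|\,ds+Ce^{-c\ell}.$$
Average over $t$, let $n\to\infty$, and then let $\ell\to\infty$.

(ii) For $s\in[t_j,t_{j+1})$, the residual of $y_n^E$ equals
$$-\sigma a'\big(y_n^E(t_j)+\sigma W(t_j)\big)\,(W(s)-W(t_j))+O\big(h+|W(s)-W(t_j)|^2\big).$$
This gives the bound on the loss. Let $u$ be as in the proof of Proposition 2. The leading terms from different cells are orthogonal, so $\mathbb Eu(t)^2\le Ch^2$. The process $u$ is now adapted, and we may use Lemma 5 with $\delta=0$ and $g=(1+L_a)|u|$. Together with (11) this gives
$$\mathbb P\Big(\sup_{t\le T}|y_n^E-Y|>2\eta\Big)\le ChT(\eta^{-1}+\eta^{-2}),$$
and $hT=T^2/n$. ∎

In particular, if the loss is minimized up to $o(\Lambda_n)$ over the *adapted* elements of $\mathcal H_n$, the result follows $X$ for every $T$ allowed by (B2).

## 5. Logarithmic horizon in dimension two

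Let $d=2$, fix $\sigma>0$, and put $a_0(x)=(\sin x_2,\sin x_1)$. In Lemmas 6 and 7 the drift $a$ lies in a sufficiently small $C^1$-neighbourhood of $a_0$. Since the noise is additive, the first two spatial derivatives of $\varphi_{0,t}$ have deterministic bounds for each $t$.

The proof of the next lemma uses the Fisher information identity of Bedrossian, Blumenthal and Punshon-Smith [4, Proposition 1.4], which we rederive in our case. It also uses negative moments of the two-point distance, in the manner of Baxendale and Stroock [3].

**Lemma 6.** *There are $N\in\mathbb N$ and $\eta,C>0$ such that, for every segment $\Gamma$ of length $\delta\in(0,\frac12]$ and every integer $k\ge C\log(1/\delta)$,*
$$\mathbb P(\operatorname{diam}\varphi_{0,kN}(\Gamma)\ge\eta)\ge\tfrac12.$$
*The same holds, with the same constants, for the drift $-a$.*

*Proof.* First let $a=a_0$. Along a trajectory $x(t)$, a tangent vector $v=|v|(\cos\vartheta,\sin\vartheta)$ evolves according to
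$$\vartheta'=\omega:=\cos x_1\cos^2\vartheta-\cos x_2\sin^2\vartheta,\qquad(\log|v|)'=g:=-\tfrac12\partial_\vartheta\omega.$$
Consider the diffusion $(x,\vartheta)$ on $\mathbb T^3$. The four functions $\partial_{x_i}\omega$ and $\partial^2_{x_i}\omega$, $i=1,2$, have no common zero. So the fields $\partial_{x_i}$ and their iterated brackets with the drift span the tangent space everywhere. By Hörmander's theorem [9], every stationary law has a smooth density $f\ge0$. It satisfies
$$\tfrac{\sigma^2}2\Delta_xf=a_0\cdot\nabla_xf+\partial_\vartheta(\omega f).$$
Multiply by $\log(f+\varepsilon)$, integrate by parts, and use $\operatorname{div}a_0=0$. This gives
$$\frac{\sigma^2}4\int\frac{|\nabla_xf|^2}{f+\varepsilon}=\int g\,\big(f-\varepsilon\log(1+f/\varepsilon)\big)\longrightarrow\int gf\qquad(\varepsilon\downarrow0).$$
If $\nabla_xf\equiv0$, then $\partial_\vartheta(\omega f)=0$ for all $x$. So $f\cos^2\vartheta$ and $f\sin^2\vartheta$ are constant, hence zero, which is impossible. Therefore $\int gf>0$ for every stationary law.

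It follows that for some $N\in\mathbb N$,
$$\min_{x,\ |v|=1}\mathbb E\log|\nabla\varphi_{0,N}(x)v|>0.\tag{12}$$
Otherwise, for each $N$ some initial point would give $\mathbb E\int_0^Ng\,dt\le0$. A weak limit of the corresponding mean occupation measures would be a stationary law with $\int gf\le0$.

Since $-a_0(x)=a_0(x+\boldsymbol\pi)$, (12) also holds for $-a_0$. By the Gronwall lemma, a $C^1$-small change of the drift changes $\nabla\varphi_{0,N}$ by a small amount, uniformly in $x$ and in the noise. So (12) holds for $a$ and $-a$ whenever $a$ is close to $a_0$.

The logarithm in (12) is bounded. Hence $\max_{x,v}\mathbb E|\nabla\varphi_{0,N}(x)v|^{-\alpha}<1$ for some small $\alpha>0$. By Taylor's formula there are $\lambda<1$ and $\eta_0>0$ such that
$$\mathbb E|\varphi_{0,N}(x)-\varphi_{0,N}(x')|^{-\alpha}\le\lambda|x-x'|^{-\alpha}\quad\text{for }0<|x-x'|\le\eta_0.$$
Every curve contains two points whose distance is the smaller of $\eta_0$ and its diameter. So $V_k=(\operatorname{diam}\varphi_{0,kN}(\Gamma))^{-\alpha}$ satisfies $\mathbb EV_{k+1}\le\lambda\,\mathbb EV_k+\eta_0^{-\alpha}$. Thus $\mathbb EV_k\le\lambda^k\delta^{-\alpha}+C$, and Markov's inequality finishes the proof. ∎

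**Lemma 7.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For any two curves $\Gamma,\Gamma'\subset\mathbb R^2$ of diameter at least $\eta$, the curve $\varphi_{0,16}(\Gamma)$ meets $\Gamma'+2\pi\mathbb Z^2$ with probability at least $c_\eta$.*

*Proof.* Fix $\varepsilon\le\eta/2$ so small that $\varphi_{0,16}$ differs from its linearization at any point $x$ by at most $\varepsilon/16$ on the $\varepsilon$-ball around $x$. Stop each curve when it first reaches distance $\varepsilon$ from its starting point. Then $\Gamma$ runs from $x$ to $x+\varepsilon v_1$ and $\Gamma'$ runs from $x'$ to $x'+\varepsilon e_2$, with unit vectors $v_1$ and $e_2$. Complete these to positively oriented orthonormal bases $(v_1,v_2)$ and $(e_1,e_2)$.

Define the matrix $Q$ by $Qv_1=8e_1$ and $Qv_2=e_2/8$, and put $x''=x'+\varepsilon(-4e_1+e_2/2)$. Consider the event
$$E=\{\rho(\varphi_{0,16}(x),x'')<\varepsilon/16,\ \ |\nabla\varphi_{0,16}(x)-Q|<1/8\}.$$
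Use coordinates with origin $x'$ and basis $(\varepsilon e_1,\varepsilon e_2)$. On $E$, a $2\pi\mathbb Z^2$-translate of $\varphi_{0,16}(\Gamma)$ has its second coordinate in $[\frac18,\frac78]$, and its first coordinate passes from below $-1$ to above $1$. So it crosses the rectangle $[-1,1]\times[0,1]$ from left to right. A part of $\Gamma'$ crosses this rectangle from bottom to top. Hence the curves meet on $E$.

It remains to bound $\mathbb P(E)$ from below. Every continuous path $\gamma$ from $x$ to $x''$ is a trajectory for some noise path. For that noise, $\nabla\varphi_{0,16}(x)=J(16)$, where $J'=\nabla a(\gamma)J$ and $J(0)=I_2$. At the points $(0,\pi)$, $(0,0)$ and $(\frac\pi2,\frac\pi2)$, the matrix $\nabla a_0$ equals, respectively,
$$\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad0.$$
The matrix $Q$ is a product of a rotation, $\exp(\log8\cdot\nabla a_0(0,0))$ and another rotation. It is therefore produced by resting at the first, the second and again the first point, for a total time at most $4\pi+\log8<16$. The remaining time is spent at the third point.

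With sufficiently fast transitions, $|J(16)-Q|<1/16$ for the drift $a_0$. Then $|J(16)-Q|<1/8$ for all $a$ in a $C^1$-neighbourhood of $a_0$ that does not depend on $\gamma$. So $E$ is a nonempty open set of noise paths, and $\mathbb P(E)>0$ because the Wiener measure has full support. By Fatou's lemma, $\mathbb P(E)$ is lower semicontinuous in $(x,x',v_1,e_2)$. Modulo $2\pi$ these parameters range over a compact set, so the infimum is positive. ∎

**Theorem 2.** *Let $d=2$ and $\sigma>0$. Every $C^1$-neighbourhood of $a_0$ contains a trigonometric polynomial $a$ for which there are $K_1,K_2>0$ such that, under (B2), every well-trained sequence has the following properties.*

*(i) If $T\le K_1\log n$, then $\mathbb E\sup_{t\le T}|y_n(t)-Y(t)|^2\to0$.*

*(ii) If $T\ge K_2\log n$, then $\limsup A_{\phi_0}(y_n)<\mu_+(\phi_0)$ and $\liminf\operatorname{err}(y_n,X)>0$.*

*Proof.* By Fact 2(iii) we can choose $a$ with $q_-<q_+$ so close to $a_0$ that Lemmas 6 and 7 hold.

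Part (i) is the Gronwall estimate of [1, Proposition 2]. It gives $\mathbb E\sup_{t\le T}|y_n-Y|^2\le2Te^{2L_aT}\mathcal L(y_n)$. By (6), we can take $K_1=1/(4L_a)$.

For (ii), put $\delta=1/n$. Let $k=\lceil C\log(2n)\rceil$, with $C$ from Lemma 6, and let $S=2kN+16$. If $K_2$ is large, then $S\le T-1$. Let $\Gamma_0$ and $\Gamma_1$ be horizontal segments of length $\delta/2$ starting at $x_0$ and at $R(S)$. The three objects
$$\Gamma=\varphi_{0,kN}(\Gamma_0),\qquad\varphi_{kN,kN+16},\qquad\Gamma'=\varphi_{S,kN+16}(\Gamma_1)$$
are independent. By Lemma 6, each of $\Gamma$ and $\Gamma'$ has diameter at least $\eta$ with probability at least $\frac12$. For $\Gamma'$ we condition on $R(S)$ and use that the backward flow has the law of the flow with drift $-a$.

By Lemma 7, with probability at least $c_\eta/4$ some $x\in\Gamma_0$ satisfies $\varphi_{0,S}(x)\in\Gamma_1+2\pi\mathbb Z^2$. Then $(x,S)$ is a link, so $P_{\delta,S}\ge c_\eta/4$.

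We have $\delta^2/\Lambda_n\to0$ and $S/T\le C/K_2$. For large $K_2$, (9) therefore gives $\limsup\mathcal L_n^*/\Lambda_n<q_+$. Both claims follow from (7) and (8). ∎

**Remark 3.** By Fact 1(ii), adapted sequences with loss $o(T)$ satisfy $A_\phi(y_n)\to\mu_+(\phi)$ in every dimension. Causality thus restores the correct time averages in this example too.

## 6. Appendix

*Proof of Fact 1.* The equation $\frac{\sigma^2}2\Delta\psi+a\cdot\nabla\psi=\phi-\mu_+(\phi)$ has a smooth periodic solution [5, Chapter 3]. For adapted $y$, Itô's formula gives
$$\int_s^t(\phi(X^y)-\mu_+(\phi))\,du=\psi(X^y(t))-\psi(X^y(s))-\int_s^t\nabla\psi(X^y)\cdot(r_y\,du+\sigma\,dW).$$
This proves (ii). With $y=Y$ and Doob's inequality it proves (i) for $X$. Time reversal gives (i) for $R$.

For (iii), finite sums of products of smooth compactly supported functions of $t$ and of $(W(t_1),\dots,W(t_n))$ are dense in $\mathcal H_n$. By Hornik's theorem [10, Theorem 4], $\tanh$ networks with one hidden layer approximate such a function, together with its first derivatives, in $L^2(\nu)$ for every finite measure $\nu$. Take for $\nu$ the product of the Lebesgue measure on $[0,T]$ and the law of the grid values. Finally, $\mathcal L$ is continuous on $\mathcal H$ because $a$ is Lipschitz. ∎

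*Proof of Fact 2.* (i) For the drift $b$, the densities of $\mu_\pm$ are proportional to
$$\exp\big(\pm2K\sigma^{-2}(\cos x_1+\tfrac18\cos2x_1)\big).$$
As $K\to\infty$, they concentrate at $x_1=0$ and at $x_1=\pi$, respectively. Hence $q_+/K^2\to9/4$ and $q_-/K^2\to1/4$.

(ii) Put $a_\varepsilon=(1-\varepsilon)a+\varepsilon b$. The operator $f\mapsto\frac{\sigma^2}2\Delta f\mp\operatorname{div}(a_\varepsilon f)$ is affine in $\varepsilon$, and its kernel is spanned by the invariant density. By the Fredholm alternative, for every real $\varepsilon$ it is an isomorphism between the mean-zero subspaces of $H^2(\mathbb T^d)$ and $L^2(\mathbb T^d)$. So the invariant densities, and hence $q_+-q_-$, are real analytic in $\varepsilon$. This difference is nonzero at $\varepsilon=1$, so its zeros are isolated.

(iii) Put $\check a(x)=a(\boldsymbol\pi-x)$. If $Z$ solves the SDE with drift $-a$, then $\boldsymbol\pi-Z$ solves the SDE with drift $\check a$, driven by $-W$. Hence $q_\pm(\check a)=q_\mp(a)$ for every drift, and $\check a=a$ implies $q_+=q_-$. In that case both $a_\varepsilon$ and $\check a_\varepsilon$ tend to $a$ as $\varepsilon\to0$. By (ii), one of them has $q_-<q_+$. ∎

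## 7. Conclusion and future work

For periodic drift and additive Wiener noise, the logarithmic horizon that follows from [1] extends to $o(n^{1/4})$ in dimension one, in the sense of convergence in probability, and in general no further. In dimension two it can in general be extended only by a constant factor. Beyond these horizons the loss can prefer a wrong process, so larger networks and better optimizers cannot remove the failure. Adaptedness plays no role in the fixed-time estimates, but it guarantees correct time averages on long intervals.

Our results concern near-global minimizers of the bridge loss (2). They do not say how large a network must be to come close to $\mathcal L_n^*$, or whether stochastic gradient descent gets there. We also leave open the limit of $\mathcal L_n^*/\Lambda_n$ when $T^4/n$ tends to a positive constant, the behaviour of exact minimizers when $q_+=q_-$, and the case of Lévy noise with jumps.
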